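# CauchyPrivateML: Perfectly Private Coded Training without a Finite Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does perfect privacy in coded machine learning require a finite field? We show that it does not. We present CauchyPrivateML, which applies Lagrange coding to bounded real data with no quantization and no modular reduction, recovers every polynomial gradient exactly, and leaks nothing to any $T$ colluding workers. It uses $2T$ masks in place of $T$, drawn from a heavy-tailed law that depends on the data. We prove that $2T$ masks and tails of Cauchy order are both necessary. More generally, we determine which real linear codes can be made perfectly private, for every collusion pattern. On a fixed cluster, an integer version stores each $l$-bit entry in $l+O(1)$ expected bits, whatever the size of the dataset and the precision of the model.

## I. Introduction

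A data owner who rents a cluster to train a model wants the machines to share the work and learn nothing. CodedPrivateML, due to So, Güler and Avestimehr [1], achieves both for logistic regression. The dataset is cut into $K$ blocks and mixed with $T$ random masks by Lagrange coding [2]. Each of $N$ workers evaluates a polynomial gradient on one coded block, and any $T$ of them see only uniform noise.

Uniform noise is available because [1] computes in a finite field $\mathbb F_p$, and this has a cost. Data and weights must be quantized. The prime must exceed the largest gradient that can occur, so every stored entry lengthens with the number of samples and the precision of the model. The authors of [1] regard the field as necessary for information-theoretic privacy, and they close by naming these costs as challenges. Analog coded computing [3], [4] removes the field by using Gaussian masks, but it leaks a positive amount, which it trades against numerical accuracy. This leads to our question: *Can a Lagrange code over the real numbers be perfectly private, and at what price?*

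There is a familiar reason to expect a negative answer. No probability law on $\mathbb R$ is translation invariant, so $x+Z$ always reveals something about $x$. This argument assumes that the mask is independent of the data. Decoding never uses that assumption, because interpolation works for every value of the masks. By dropping it we obtain CauchyPrivateML, which has three properties:

1. The view of any $T$ workers has exactly the same law for all datasets.
2. The polynomial gradient is recovered exactly, by ordinary interpolation, from $(2r+1)(K+2T-1)+1$ workers, where $r$ is the degree of the sigmoid approximation.
3. In its integer version no overflow can occur, and the stored entries do not depend on the range of the computation.

The mask is a sum of random vectors of all magnitudes, whose signs are biased by the data. We design the bias so that, from the viewpoint of any one coalition, its effects at successive scales telescope. What remains is a deterministic shift, which differs between coalitions and in each case cancels the data.

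We prove that a real linear code admits such masks if and only if no *two* coalitions together can compute a nonzero linear function of the data. For Lagrange codes, the price of leaving the finite field is therefore exactly the replacement of $T$ masks by $2T$. With fewer masks, leakage $\epsilon$ forces shares of typical magnitude $\Omega(1/\epsilon)$. With $2T$ masks, the leakage is zero at a fixed magnitude.

### A. Other related works

Existing analog schemes bound their leakage in mutual information or total variation [3]–[5], or in differential privacy [6], [7]. To our knowledge, none attains zero leakage with exact linear decoding. Perfect sharing of real secrets is possible by reducing modulo one [8], but that reduction does not commute with multiplication. Perfect sharing of a countably infinite set of secrets is impossible in the model of [9], which is consistent with our restriction to bounded data.

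The closest earlier results come from probability. Chen and Shepp [10] found centered Cauchy variables whose sum is Cauchy with a nonzero center. Puccetti, Rigo, Wang and Wang [11] proved that $n$ standard Cauchy variables can sum to a constant $c$ exactly when $|c|\le n\ln(n-1)/\pi$. They also gave the following example. Let $\Pr[D=2^j]=2^{-j-1}$ for $j\ge0$. Encode $0$ as $(D,D,-2D)$, and encode $1$ as $(1,2D,-2D)$ or $(2D,1,-2D)$ with equal probability. The coordinates sum to the bit, yet each has the same law in both cases.

In our language, these results treat the additive code with $T=1$. Our converse adapts arguments for that case from [11], [12]. Our main contribution is the construction for colluding workers and arbitrary linear codes, where overlapping multivariate marginals must be matched simultaneously. We use classical Poisson representations of stable laws [13], and the band-limited rounding familiar from dithered quantization [14].

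## II. System Model

The master holds $\mathbf X\in[-1,1]^{m\times d}$ and labels $\mathbf y\in\{0,1\}^m$. As in [1], the sigmoid is replaced by a polynomial $\hat s$ of degree $r\ge1$. Starting from a fixed $\mathbf w^{(0)}\in[-B,B]^d$, the master wishes to compute

$$\mathbf w^{(t+1)}=\Pi\Big(\mathbf w^{(t)}-\frac{\eta}{m}\mathbf X^\top\big(\hat s(\mathbf X\mathbf w^{(t)})-\mathbf y\big)\Big)\tag{1}$$

for a fixed number of iterations, where $\Pi$ projects onto $[-B,B]^d$. The convergence proof of [1] also assumes bounded weights. The $N$ workers follow the protocol, but up to $T\ge1$ of them may pool what they receive. We require the law of this view to be the same for all $(\mathbf X,\mathbf y)$. This gives zero mutual information under every prior.

A *real linear code* is a pair $G\in\mathbb R^{n\times K}$, $H\in\mathbb R^{n\times M}$. It encodes $x\in\mathbb R^K$, with a mask $Z\in\mathbb R^M$, into the shares

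$$Y=Gx+HZ.$$

A *collusion pattern* $\mathcal A$ is a nonempty family of subsets of $[n]$, called coalitions. A set in a subscript selects rows. A *mask law* on a domain $\mathcal X$ assigns a distribution of $Z$ to each $x\in\mathcal X$. It is *private* if, for every $A\in\mathcal A$, the law of $Y_A$ does not depend on $x\in\mathcal X$.

Call a set $S$ *blind* if the column space of $G_S$ lies in that of $H_S$. Equivalently, every linear combination of $Y_S$ that cancels $Z$ also cancels $x$. Over a finite field with uniform masks, a code is private exactly when every coalition is blind.

We write $|\cdot|$ for the Euclidean norm, $\mathrm i$ for the imaginary unit, and $\mathbf e_k$ for unit vectors. Constants in $O(\cdot)$ are absolute, and quantitative upper bounds assume $N\ge K+2T$.

## III. The CauchyPrivateML Protocol

The protocol has three components: encoding, mask generation, and gradient computation with decoding. An optional fourth makes all shares discrete.

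### A. Encoding the Dataset and the Model

Take $\alpha_i=i$ for $i\in[N]$ and $\beta_k=-k$ for $k\in[K]$. Let

$$b(z)=\prod_{k}(z-\beta_k),\qquad L_k(z)=\frac{b(z)}{b'(\beta_k)(z-\beta_k)}.$$

The *Lagrange code with $M$ masks* gives worker $i$ the value $u(\alpha_i)$, where

$$u(z)=\sum_{k=1}^K x_kL_k(z)+b(z)q(z),\qquad \deg q<M.\tag{2}$$

The mask $Z$ is the coefficient vector of $q$. Every polynomial of degree less than $K+M$ with $u(\beta_k)=x_k$ has this form, so [1] uses the case $M=T$. We take $M=2T$, and let $\mathcal A$ contain all sets of at most $T$ workers. Any $2T$ rows of $H$ are linearly independent, so every union of two coalitions is blind.

The master splits $\mathbf X$ by rows into equal blocks $\mathbf X_1,\dots,\mathbf X_K$. It applies (2) entry by entry with independent masks, and worker $i$ stores the resulting matrix $\widetilde{\mathbf X}_i$. At iteration $t$, the master encodes $K$ copies of $\mathbf w^{(t)}/B$ in the same way with fresh masks. It multiplies the shares by $B$ and sends them as $\widetilde{\mathbf w}^{(t)}_i$.

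### B. Generating the Masks

We describe this step for any code in which every union of two coalitions is blind. The mask is a sum of $K$ independent masks, one per column of $G$. So fix a column $g$ and its data symbol $x\in[-1,1]$.

Let $E_A=\ker H_A$. For each blind set $S$, choose $h_S$ with $H_Sh_S=g_S$. For the Lagrange code, take the solution of least degree. Then

$$h_A-h_{A'}=(h_A-h_{A\cup A'})+(h_{A\cup A'}-h_{A'})\in E_A+E_{A'}.\tag{3}$$

Coalition $A$ sees $H_A(Z+xh_A)$, and the row space of $H_A$ is $E_A^\perp$. It therefore suffices to find a function $\Phi$, not depending on $x$, such that

$$\mathbb E\exp(\mathrm i\langle\zeta,Z\rangle)=\exp\big(-\Phi(\zeta)-\mathrm ix\langle\zeta,h_A\rangle\big)\quad\text{for all }A\in\mathcal A,\ \zeta\in E_A^\perp .\tag{4}$$

Let $\mathcal M$ be the set of functions $F(\zeta)=\int\exp(\mathrm i\langle\zeta,a\rangle)\,\mu(da)$ on $\mathbb R^M$, where $\mu$ is a complex measure with

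$$\|F\|:=\int(1+|a|)^2\,|\mu|(da)<\infty .$$

This norm is submultiplicative, $\|1\|=1$, and $\|F(2\,\cdot)\|\le4\|F\|$.

Fix a smooth even function $\varphi$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Given an orthonormal basis $(e_j)$ of $E_A$ and a width $\rho_A\ge1$, define

$$\gamma_A(\zeta)=\prod_j\varphi\big(\langle\zeta,e_j\rangle/\rho_A\big),\qquad d_A(\zeta)=\operatorname{dist}(\zeta,E_A^\perp).$$

Then $\gamma_A=1$ where $d_A\le\rho_A$, and $\gamma_A=0$ where $d_A>2\sqrt M\rho_A$. Both $\varphi(y)$ and $y\varphi(y)$ are Fourier transforms of Schwartz functions. Hence, for an absolute constant $C$,

$$\|\gamma_A\|\le C^M,\qquad \|\langle\cdot,e\rangle\gamma_A\|\le C^M\rho_A|e|\quad(e\in E_A).\tag{5}$$

A *partition* is a family $\chi_A=\gamma_A\theta_A$, with each $\theta_A\in\mathcal M$ real and even, such that $\sum_A\chi_A=1$ on $\Sigma=\bigcup_AE_A^\perp$. Given a partition, put

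$$\bar h=\sum_A\chi_A(0)h_A,\qquad \Psi(\zeta)=\frac1{\ln2}\sum_{A,A'}\langle\zeta,h_{A'}-h_A\rangle\,\chi_A(2\zeta)\chi_{A'}(\zeta).\tag{6}$$

We will see that $\Psi(\zeta)=\int\sin\langle\zeta,a\rangle\,\omega(da)$ for a finite, real, odd measure $\omega$. Let $(\tau_j,a_j)$ be a Poisson process on $(0,\infty)\times\mathbb R^M$ with intensity $\tau^{-2}d\tau\,(|\omega|+x\omega)(da)$. The mask is the limit in distribution

$$Z=-x\bar h+\lim_{\epsilon\to0}\sum_{\tau_j>\epsilon}\tau_ja_j .\tag{7}$$

### C. Gradient Computation and Decoding

Worker $i$ returns $\widetilde{\mathbf X}_i^\top\hat s(\widetilde{\mathbf X}_i\widetilde{\mathbf w}^{(t)}_i)$. This is the value at $\alpha_i$ of a vector polynomial of degree at most $(2r+1)(K+2T-1)$, whose value at $\beta_k$ is $\mathbf X_k^\top\hat s(\mathbf X_k\mathbf w^{(t)})$. The master interpolates, adds these $K$ values, and applies (1). It computes $\mathbf X^\top\mathbf y$ once by itself.

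### D. Rounding the Masks

Suppose that the data lie in $2^{-l}\mathbb Z$, and set $Q=2^lK!\,(N+K)!$ and $\delta=(N+1)^{-T}$. Fix a Schwartz probability density $\phi_1$ whose Fourier transform is supported in $[-1,1]$. For example, normalize the square of the transform of a smooth even bump supported in $[-\frac12,\frac12]$. Let $\phi(a)=\prod_{j=1}^{2T}\delta\phi_1(\delta a_j)$.

After drawing the full mask $Z$, the master draws $\mathbf n\in\mathbb Z^{2T}$ with probability $\phi(\mathbf n-QZ)$ and uses the mask $\mathbf n/Q$. The weights are rounded to a grid of any chosen fineness and encoded likewise. All later arithmetic is exact and rational.

## IV. Theoretical Results

Three lemmas justify the mask (7). The first supplies the partition.

**Lemma 1.** *A partition exists for every code and collusion pattern. For the Lagrange code of Section III-A, there is one with $\rho_A,\|\theta_A\|\le N^{O(T^2)}$.*

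*Proof.* See Appendix A. ∎

The second shows that the bias telescopes to the shift that each coalition needs.

**Lemma 2.** *Suppose every union of two coalitions is blind. Then $\Psi\in\mathcal M$ is real and odd, $\nabla\Psi(0)=0$, and*

$$\int_0^\infty\Psi(\tau\zeta)\,\frac{d\tau}{\tau^2}=\langle\zeta,\bar h-h_A\rangle\qquad(A\in\mathcal A,\ \zeta\in E_A^\perp).$$

*For the Lagrange code with the partition of Lemma 1, $\|\Psi\|\le N^{O(T^2)}$.*

*Proof.* See Appendix B. ∎

The third realizes this integral as the phase of a probability law.

**Lemma 3.** *Let $\Psi\in\mathcal M$ be real and odd with $\nabla\Psi(0)=0$. Then the measure $\omega$ of Section III-B exists. For $|x|\le1$, the Poisson sums in (7) converge in distribution to a vector with characteristic function*

$$\exp\Big(-\Phi(\zeta)+\mathrm ix\int_0^\infty\Psi(\tau\zeta)\frac{d\tau}{\tau^2}\Big),\qquad \Phi(\zeta)=\frac\pi2\int|\langle\zeta,a\rangle|\,|\omega|(da).$$

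*Moreover, $\Phi(\zeta)\le\frac\pi2\|\Psi\|\,|\zeta|$.*

*Proof.* See Appendix C. ∎

Our main result characterizes perfect privacy over the reals.

**Theorem 1.** *For a real linear code and a collusion pattern $\mathcal A$, the following are equivalent.*

- *(a) The set $A\cup A'$ is blind for all $A,A'\in\mathcal A$.*
- *(b) There is a private mask law on $[-1,1]^K$ under which every linear combination of a coalition's shares is a centered Cauchy variable, possibly of scale zero.*
- *(c) There is a private mask law on $\{0,\mathbf e_1,\dots,\mathbf e_K\}$.*

**Theorem 2.** *For $N\ge(2r+1)(K+2T-1)+1$, the protocol of Sections III-A to III-C guarantees:*

- *(Exactness) Any $(2r+1)(K+2T-1)+1$ answers yield the update (1) exactly.*
- *(Privacy) The entire view of any $T$ workers has the same law for all $(\mathbf X,\mathbf y)$.*
- *(Magnitude) Every entry of $\widetilde{\mathbf X}_i$ and of $\widetilde{\mathbf w}_i^{(t)}/B$ is centered Cauchy, with scale at most $N^{O(N+T^2)}$.*

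*Proof.* Theorems 1 and 2 are proved in Appendix D. ∎

**Remark 1.** The iterates are those of centralized training with $\hat s$. The quantization variance in the convergence bound of [1] disappears, and one coded weight vector replaces its $r$ independent quantizations. The error from replacing the sigmoid by $\hat s$ remains.

**Remark 2.** Theorem 1 applies to any linear scheme whose decoder works for all mask values, such as a code for secure matrix multiplication. If every $2T$ workers are blind, then the scheme can be made perfectly $T$-private on bounded inputs, with its decoder unchanged.

The extra masks, the heavy tails and the bound on the data are all forced.

**Theorem 3.** *Consider a real linear code and any mask law.*

- *(Masks) Suppose $A\cup A'$ is not blind. Then there are an index $k$ and a linear combination $U$ of $Y_A$, depending only on the code, with the following property. If the laws of $Y_A$ and of $Y_{A'}$ each change by at most $\epsilon$ in total variation between $x=0$ and $x=\mathbf e_k$, then under $x=0$,*

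$$\Pr[c<U\le c+1]\le2\epsilon\qquad\text{for all }c\in\mathbb R.$$

  *In particular, $\epsilon>0$. Such sets $A,A'$ of size at most $T$ exist in every Lagrange code with $M<2T$ and $N>M$, for any distinct evaluation points.*

- *(Tails) Suppose $x_1=\sum_{i=1}^nc_iY_i$ identically, and each $Y_i$ has the same law for all $x\in\mathcal X$. Then $x_1$ is bounded on $\mathcal X$, and for all $x,x'\in\mathcal X$,*

$$\liminf_{R\to\infty}\;R\sum_i\Pr[\,|c_iY_i|>R\,]\ge\frac{|x_1-x_1'|}{2n}.$$

*Proof.* See Appendix E. ∎

Thus $K+2T-1$ is the least degree of a perfectly private real Lagrange encoding, and the Cauchy tail $1/R$ has the optimal order. The shares cannot all have finite mean. Their *logarithms* can, however, and this is what governs storage.

**Theorem 4.** *The rounded mask of Section III-D is private on $(2^{-l}\mathbb Z\cap[-1,1])^K$. Each $Qu(\alpha_i)$ is an integer and has a prefix-free encoding of expected length $l+O((N+T^2)\log N)$ bits.*

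*Proof.* See Appendix F. ∎

The length of a share is a function of that share, so it leaks nothing.

**Remark 3.** The same threshold governs short shares inside a finite field. For a prime $p>N+K$, reduce the shares of Theorem 4 modulo $p$ and divide by $K!(N+K)!$. This gives a private Lagrange encoding of the integers $2^lx_k$ over $\mathbb F_p$, whose share entropy is bounded independently of $p$. With $M<2T$ and $N>M$, the argument of Appendix E shows instead that $U$ and $U+1$ have the same law. Then $U$ is uniform on $\mathbb F_p$, so some share has entropy at least $(\log_2p)/T$.

### A. Complexity Analysis

Apart from mask generation, the number of arithmetic operations is at most of the order in [1], with $T$ replaced by $2T$. Table I compares the guarantees.

**Table I. Comparison of encodings.**

| Scheme | Masks | Leakage | Bits per stored entry |
|---|---|---|---|
| CodedPrivateML [1] | $T$ | zero | $\log_2p$ |
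| Analog Lagrange coding [4] | $T$ | positive | grows as the leakage shrinks, at fixed accuracy |
| Theorem 4 | $2T$ | zero | $l+O((N+T^2)\log N)$ in expectation |

With $l_x$ fractional bits for data and $l_w$ for weights, ruling out overflow in [1] requires $p$ of order at least $m\,2^{l_x+r(l_x+l_w)}$. For fixed $N,K,T$, our storage does not depend on $m$, $d$, $r$ or $l_w$.

## V. An Explicit Instance

For $T=1$, the maximum-parallelization case of [1], the mask has a closed form that can be checked without Lemmas 1–3. Fix $k$, and let $N\ge3$. Solve once for $c_0,c_1,\lambda_1,\dots,\lambda_N$:

$$\sum_j\lambda_j=\sum_jj\lambda_j=0,\qquad c_0+c_1i+\sum_j\lambda_j(i+j)\ln(i+j)=\frac{L_k(i)}{b(i)}\quad(i\in[N]).\tag{8}$$

This square system is nonsingular. Indeed, a homogeneous solution makes the function $c_0+c_1z+\sum_j\lambda_j(z+j)\ln(z+j)$ vanish at $N$ positive points. Its second derivative $\sum_j\lambda_j/(z+j)$ then has at least $N-2$ positive zeros. The first two equations bound the degree of its numerator by $N-3$. Hence all $\lambda_j$ vanish, and so do $c_0$ and $c_1$.

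Draw independent 1-stable variables $\xi_j$ with characteristic functions

$$y\mapsto\exp\big(-\tfrac\pi2|\lambda_jy|-\mathrm ix_k\lambda_jy\ln|y|\big).$$

These exist for $|x_k|\le1$ [13], and each is an elementary function of two uniform samples [15]. Set

$$q_k(z)=\sum_j\xi_j(z+j)-x_k(c_0+c_1z).$$

In the characteristic function of $q_k(i)$, the terms in $y\ln|y|$ cancel because $\sum_j\lambda_j(i+j)=0$. By (8), $q_k(i)$ is Cauchy with center $-x_kL_k(i)/b(i)$ and scale $\frac\pi2\sum_j|\lambda_j|(i+j)$. With $q=\sum_kq_k$, every share $u(i)$ is therefore centered Cauchy, whatever the data.

For $N=50$ and $r=1$, the setting of the experiments in [1], this supports $K=15$ in place of $K=16$. The price is higher when $T$ is large: for $T=7$, we obtain $K=3$ in place of $K=10$.

## VI. Conclusion and Discussion

A finite field is not needed for perfectly private coded training. Over the reals, a linear code can be made private against single coalitions exactly when it is algebraically private against pairs of them. For Lagrange coding this doubles the number of masks, and it removes both quantization and overflow.

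The results are theoretical, and we report no experiments. Our converse concerns linear encodings, and does not bound the number of workers for arbitrary protocols. The overhead in Theorem 4 is large, and we claim no saving over the 25-bit field of [1] at the sizes tested there. We also give no efficient exact sampler for $T\ge2$ or for the rounded mask. Finding such samplers, and determining the least possible Cauchy scale as a function of $T$, are natural next problems.

## Appendix

### A. Proof of Lemma 1

For a general pattern, list the coalitions as $A_1,A_2,\dots$, take all widths equal to $1$, and put $\theta_{A_j}=\prod_{j'<j}(1-\gamma_{A_{j'}})$. Then $\sum_A\chi_A=1-\prod_A(1-\gamma_A)$. This equals $1$ on $\Sigma$, because $\gamma_A=1$ on $E_A^\perp$.

Now consider the Lagrange code. Here $E_A$ consists of the polynomials of degree less than $2T$ that vanish on $A$. We use two elementary bounds.

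- A polynomial $e$ of degree less than $2T$ satisfies $|e(i)|\le2TN^{2T}|e|$ for $i\in[N]$.
- The least-degree interpolant of values bounded by $V$, at no more than $2T$ points of $[N]$, has norm at most $2T(N+1)^{2T}V$. This follows from Lagrange's formula, whose denominators are nonzero integers.

Given $e\in E_{A\cap A'}$, let $e'$ interpolate $0$ on $A$ and $e$ on $A'\setminus A$. Then $e'\in E_A$ and $e-e'\in E_{A'}$. Also $|e'|+|e-e'|\le\kappa|e|$ for some $1\le\kappa\le N^{O(T)}$. Since $d_A(\zeta)=\max\{\langle\zeta,e\rangle:e\in E_A,\ |e|\le1\}$, we obtain

$$d_{A\cap A'}\le\kappa\max(d_A,d_{A'}).\tag{9}$$

Give the sets of size $\ell\in\{0,\dots,T\}$ the width $\rho_\ell=(2\sqrt{2T}\kappa)^{T-\ell}$, and define

$$\Gamma_\ell=\sum_{|A|=\ell}\gamma_A,\qquad\theta_A=\prod_{\ell<|A|}(1-\Gamma_\ell).$$

By telescoping, $\sum_A\chi_A=1-\prod_{\ell=0}^T(1-\Gamma_\ell)$.

Let $\zeta\in\Sigma$. Take the least $\ell$ such that some $A$ of size $\ell$ has $d_A(\zeta)\le\rho_\ell$. Such an $\ell$ exists, and $\gamma_A(\zeta)=1$. Suppose another set $A'$ of size $\ell$ had $\gamma_{A'}(\zeta)\ne0$. Then $\ell\ge1$, and (9) would give

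$$d_{A\cap A'}(\zeta)\le2\sqrt{2T}\kappa\rho_\ell=\rho_{\ell-1}.$$

Enlarging a set cannot increase its distance $d$. So some set of size $\ell-1$ would satisfy the same bound, contradicting minimality. Hence $\Gamma_\ell(\zeta)=1$, and $\sum_A\chi_A(\zeta)=1$.

Finally, $\rho_\ell\le N^{O(T^2)}$, and (5) gives $\|\theta_A\|\le(1+N^TC^{2T})^T\le N^{O(T^2)}$. ∎

### B. Proof of Lemma 2

By (3), write $h_{A'}-h_A=e+e'$ with $e\in E_A$ and $e'\in E_{A'}$. The corresponding summand in (6) is

$$\tfrac12\big[\langle2\zeta,e\rangle\chi_A(2\zeta)\big]\chi_{A'}(\zeta)+\chi_A(2\zeta)\big[\langle\zeta,e'\rangle\chi_{A'}(\zeta)\big].$$

By (5), it belongs to $\mathcal M$ and has norm at most

$$4C^{2M}\big(\rho_A|e|+\rho_{A'}|e'|\big)\|\theta_A\|\,\|\theta_{A'}\|.$$

Thus $\Psi\in\mathcal M$. For the Lagrange code, $h_S$ interpolates the values $L_k(i)/b(i)\in[-1,1]$, so $|e|,|e'|\le N^{O(T)}$. There are at most $(N+1)^{2T}$ summands, which gives $\|\Psi\|\le N^{O(T^2)}$.

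Each $\chi_A$ is real and even, so $\Psi$ is real and odd. By antisymmetry in $(A,A')$,

$$\ln2\cdot\nabla\Psi(0)=\sum_{A,A'}(h_{A'}-h_A)\chi_A(0)\chi_{A'}(0)=0.$$

Now fix $A$ and $\zeta\in E_A^\perp$, and put

$$D(\tau)=\sum_{A'}\langle\zeta,h_{A'}\rangle\,\chi_{A'}(\tau\zeta).$$

The whole line through $\zeta$ lies in $\Sigma$, where the partition sums to $1$. Summing out one index in each half of (6) gives

$$\ln2\cdot\Psi(\tau\zeta)=\tau\big(D(\tau)-D(2\tau)\big).$$

We have $D(0)=\langle\zeta,\bar h\rangle$. For large $\tau$, every term with $\zeta\notin E_{A'}^\perp$ vanishes, because $\gamma_{A'}(\tau\zeta)=0$. In every other term, $\zeta$ is orthogonal to $E_A+E_{A'}$, so $\langle\zeta,h_{A'}\rangle=\langle\zeta,h_A\rangle$ by (3). Hence $D(\tau)=\langle\zeta,h_A\rangle$ for all large $\tau$. Therefore

$$\ln2\int_\epsilon^R\Psi(\tau\zeta)\frac{d\tau}{\tau^2}=\int_\epsilon^{2\epsilon}D(\tau)\frac{d\tau}\tau-\int_R^{2R}D(\tau)\frac{d\tau}\tau\longrightarrow\ln2\cdot\langle\zeta,\bar h-h_A\rangle$$

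as $\epsilon\to0$ and $R\to\infty$. ∎

### C. Proof of Lemma 3

Let $\mu$ represent $\Psi$. By uniqueness of Fourier transforms, $\mu$ is odd because $\Psi$ is odd, and $\omega=\mathrm i\mu$ is real because $\Psi$ is real. Thus $\Psi(\zeta)=\int\sin\langle\zeta,a\rangle\,\omega(da)$. The measure $|\omega|$ is even, and $|\omega|+x\omega\ge0$ for $|x|\le1$.

The sum over $\tau_j>\epsilon$ is compound Poisson. Its characteristic function is the exponential of

$$\int_\epsilon^\infty\!\!\int\big(\exp(\mathrm i\tau\langle\zeta,a\rangle)-1\big)(|\omega|+x\omega)(da)\,\frac{d\tau}{\tau^2}.$$

By parity, this exponent equals

$$-\int\!\!\int_\epsilon^\infty\big(1-\cos(\tau\langle\zeta,a\rangle)\big)\frac{d\tau}{\tau^2}\,|\omega|(da)+\mathrm ix\int_\epsilon^\infty\Psi(\tau\zeta)\frac{d\tau}{\tau^2}.$$

Since $\int_0^\infty(1-\cos\tau y)\tau^{-2}d\tau=\pi|y|/2$, the first term tends to $-\Phi(\zeta)$. The definition of the norm gives $\Phi(\zeta)\le\frac\pi2\|\Psi\||\zeta|$.

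Since $\Psi(0)=0$ and $\nabla\Psi(0)=0$, Taylor's theorem gives $|\Psi(\tau\zeta)|\le\|\Psi\|\min(1,\tau^2|\zeta|^2)$. The second integral therefore converges absolutely as $\epsilon\to0$, to a value of modulus at most $2\|\Psi\||\zeta|$. The limiting function is continuous at $0$, so Lévy's continuity theorem completes the proof. ∎

### D. Proofs of Theorems 1 and 2

Assume (a). By Lemmas 1–3, the mask (7) satisfies (4) for each column of $G$. Add independent masks for the $K$ columns. The total mask has characteristic function

$$\psi_x(\zeta)=\exp\big(-\Phi(\zeta)-\mathrm i\langle\zeta,h_A(x)\rangle\big)\qquad(\zeta\in E_A^\perp),\tag{10}$$

where now $\Phi=\sum_k\Phi^{(k)}$ and $h_A(x)=\sum_kx_kh_A^{(k)}$. Since $Y_A=H_A(Z+h_A(x))$, every vector $c$ satisfies

$$\mathbb E\exp(\mathrm i\langle c,Y_A\rangle)=\exp\big(-\Phi(H_A^\top c)\big).$$

This does not depend on $x$. Also $\Phi(y\zeta)=|y|\Phi(\zeta)$ for real $y$, so $\langle c,Y_A\rangle$ is centered Cauchy with scale $\Phi(H_A^\top c)$. This proves (b).

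Clearly (b) implies (c). Condition (c) implies (a) by the first part of Theorem 3, whose proof is independent of this one. This proves Theorem 1.

For Theorem 2, exactness is the interpolation in Section III-C. In particular, the iterates are deterministic functions of $(\mathbf X,\mathbf y)$. For fixed $(\mathbf X,\mathbf y)$, a coalition's view therefore consists of its shares of independently masked inputs. The law of each does not depend on its input, so neither does the joint law.

Finally, the $i$th row of $H$ is $H_i=b(i)(1,i,\dots,i^{2T-1})$, of norm $N^{O(N)}$. Lemmas 2 and 3 bound the scale of share $i$ by $K\,N^{O(T^2)}|H_i|\le N^{O(N+T^2)}$. ∎

### E. Proof of Theorem 3

*(Masks)* Since $S=A\cup A'$ is not blind, there are $k$ and a vector $v$ with $v^\top H_S=0$ and $v^\top G_S\mathbf e_k=1$. Split $v^\top Y_S=U+U'$, where $U$ uses the rows in $A$ and $U'$ uses the others. Then $U+U'=0$ under $x=0$, and $U+U'=1$ under $x=\mathbf e_k$. Writing $P_0$ and $P_k$ for these two laws,

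$$\begin{aligned}P_0[U\le c+1]&\le P_k[U\le c+1]+\epsilon=P_k[-U'\le c]+\epsilon\\&\le P_0[-U'\le c]+2\epsilon=P_0[U\le c]+2\epsilon.\end{aligned}$$

Countably many unit intervals cover $\mathbb R$, so $\epsilon>0$.

In a Lagrange code with $M<2T$, any set of $M+1$ workers is a union of two coalitions. If it were blind, some polynomial $L_1+bq$ with $\deg q<M$ would vanish at its $M+1$ points. This polynomial also vanishes at $\beta_2,\dots,\beta_K$, so it would have $K+M$ roots and degree less than $K+M$. That is impossible, since it equals $1$ at $\beta_1$.

*(Tails)* The quantity $\pi(R)=\sum_i\Pr[|c_iY_i|>R]$ does not depend on $x$ and tends to $0$. Choose $R$ with $\pi(R)<1$. For every $x$, all terms $c_iY_i$ then lie in $[-R,R]$ with positive probability, so $|x_1|\le nR$.

For any $R$, clip each term to $[-R,R]$, and let $S_R$ be the sum of the clipped terms. Its mean does not depend on $x$. Moreover, $|S_R|\le nR$, and $S_R=x_1$ outside an event of probability at most $\pi(R)$. Hence $|\mathbb ES_R-x_1|\le(nR+|x_1|)\pi(R)$. Comparing $x$ with $x'$ gives

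$$|x_1-x_1'|\le\big(2nR+|x_1|+|x_1'|\big)\pi(R).$$

Letting $R\to\infty$ proves the claim. ∎

### F. Proof of Theorem 4

*(Integrality)* Let $p_A(z)=\prod_{i\in A}(z-i)$. The interpolant for column $k$ is

$$h_A^{(k)}(z)=\frac{1}{b'(-k)\,p_A(-k)}\cdot\frac{p_A(-k)-p_A(z)}{z+k}.$$

The last factor has integer coefficients. The number $|b'(-k)|=(k-1)!(K-k)!$ divides $K!$. The number $|p_A(-k)|$ is a product of distinct integers in $[N+K]$, so it divides $(N+K)!$. Therefore $Qh_A(x)\in\mathbb Z^{2T}$. Likewise $Qx_kL_k(i)\in\mathbb Z$, so $Qu(i)$ is an integer when the mask is $\mathbf n/Q$.

*(Privacy)* Write $\hat\phi(\zeta)=\int\phi(a)\exp(\mathrm i\langle\zeta,a\rangle)\,da$, which is supported in $[-\delta,\delta]^{2T}$. For $y\in\mathbb R^{2T}$, Poisson summation gives

$$\sum_{\mathbf n\in\mathbb Z^{2T}}\phi(\mathbf n-y)\exp(\mathrm i\langle\zeta,\mathbf n\rangle)=\sum_{\lambda\in2\pi\mathbb Z^{2T}}\hat\phi(\zeta+\lambda)\exp(\mathrm i\langle\zeta+\lambda,y\rangle).$$

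Setting $\zeta=0$ shows that the rounding probabilities sum to $1$. Setting $y=QZ$ and averaging gives

$$\mathbb E\exp(\mathrm i\langle\zeta,\mathbf n\rangle)=\sum_\lambda\hat\phi(\zeta+\lambda)\,\psi_x\big(Q(\zeta+\lambda)\big).\tag{11}$$

Let $\zeta\in E_A^\perp$. The space $E_A$ is spanned by the integer vectors $e=z^jp_A(z)$, each of $\ell_1$-norm at most $1/\delta$. If $\lambda$ contributes to (11), then $|\langle\lambda,e\rangle|=|\langle\zeta+\lambda,e\rangle|\le1$. Since $\langle\lambda,e\rangle\in2\pi\mathbb Z$, it must be zero. Thus only $\lambda\in E_A^\perp$ contribute.

We may therefore apply (10) to every term. As $\langle\lambda,Qh_A(x)\rangle\in2\pi\mathbb Z$, the right side of (11) equals

$$\exp\big(-\mathrm i\langle\zeta,Qh_A(x)\rangle\big)\sum_\lambda\hat\phi(\zeta+\lambda)\,\psi_0\big(Q(\zeta+\lambda)\big).$$

Hence the law of $H_A(\mathbf n/Q+h_A(x))$, which is the coalition's view, does not depend on $x$.

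*(Length)* The transform of $a_j^2\phi(a)$ is also supported in $[-\delta,\delta]^{2T}$. Poisson summation therefore gives

$$\mathbb E\big[(\mathbf n_j-QZ_j)^2\mid Z\big]=\int a_j^2\phi(a)\,da=O(\delta^{-2}).$$

If $Y_i$ is the unrounded share, then $Qu(i)=QY_i+\langle H_i,\mathbf n-QZ\rangle$. The first term is Cauchy with scale at most $2^lN^{O(N+T^2)}$. The second has expected modulus at most $N^{O(N)}$. So there is a power of two $\sigma\le N^{O(N+T^2)}$ with

$$\Pr\big[\,|Qu(i)|>2^l\sigma R\,\big]\le1/R\qquad(R\ge1).$$

Write the remainder of $Qu(i)$ modulo $2^l\sigma$ in $l+\log_2\sigma$ bits. Write the quotient $\nu$ in a prefix-free code of length $O(\log(2+|\nu|))$. By the tail bound, the latter takes $O(1)$ bits in expectation. ∎
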